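# Privacy Noise in Networks That React to It: Sharp Delay Laws for Decentralized Parallel SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the D-(DP)²SGD algorithm of Yuan et al., $n$ nodes exchange $d$-dimensional models masked by Laplace noise of variance $v$, over a connected graph that may change in every round. The masked messages are public, so the graph may change in response to them. We ask how much disagreement the network can create from the privacy noise if it reacts after a delay of $\tau$ rounds. For non-bipartite graphs of bounded degree, the answer is $\Theta(v(nd+n^2\tau^{-1/2}))$. If the update is modified so that the noise cancels in the network average, the answer is $\Theta(v(d+n^2\tau^{-3/2}))$. For bounded delay, both laws hold with no restriction on degrees. We derive convergence guarantees for both updates and show that their delay terms cannot be improved.

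## 1. Introduction

Decentralized learning minimizes an average of local losses,

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,\tag{1}$$

by alternating gradient steps with averaging between neighbors. Yuan et al. [1] proposed D-(DP)²SGD for dynamic networks. Each node adds Laplace noise to the model it sends, and the edges may change in every round. The noise drives the local models apart, and this disagreement enters the convergence rate.

The analysis in [1] bounds the mixing matrices separately from the noise. However, neighbors can be chosen by looking at the exchanged models, as in [2]. Such a choice only post-processes released messages, so differential privacy does not exclude it. This raises a question: *how much can a network amplify the privacy noise by reacting to it, and how quickly must it react?*

The usual spectral-gap argument bounds the disagreement by $O(vn^2d)$ for every delay. Table 1 gives the true orders. The first column is classical, and the other two are proved here.

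**Table 1.** Worst-case mean squared disagreement per node, in units of $v$, for non-bipartite graphs of bounded degree.

| Update | Static graph | Delay 1 | Delay $\tau$ |
|---|---|---|---|
| D-(DP)²SGD | $nd$ | $nd+n^2$ | $nd+n^2\tau^{-1/2}$ |
| Noise-cancelling | $d$ | $d+n^2$ | $d+n^2\tau^{-3/2}$ |

The cost of reaction is additive and does not grow with the dimension. It becomes harmless at delay of order $(n/d)^2$ for the first update and $(n^2/d)^{2/3}$ for the second. Noise cancellation gains a factor $n$ on static graphs, but at delay 1 it gains nothing in order when $d\le n$.

Section 2 reviews earlier work, and Sections 3 and 4 describe the model and the algorithms. The results are stated in Section 5 and proved in Section 6. Section 7 concludes.

## 2. Related Work

*2.1. Noisy Averaging and Decentralized SGD.* Xiao et al. [3] computed the steady-state disagreement on a fixed graph. Jadbabaie and Olshevsky [4] expressed it through hitting times and the Kemeny constant. Cen et al. [5] treated graphs that switch according to a Markov chain. Koloskova et al. [6] analyzed decentralized SGD on changing graphs through a contraction parameter. Takezawa et al. [7] recently obtained sharper rates for a fixed matrix by using its whole spectrum. In these works the graph does not respond to the noise. Our lower bound shows that the static formula of [3, 4] can be too small by a factor of order $n$ when it does.

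The noise-cancelling update is standard in quantized consensus [8]. Vlaski and Sayed [9] use a related cancellation for private learning.

*2.2. Adaptive Networks and Related Techniques.* Meir et al. [10] separated adaptive from oblivious dynamic networks for flooding. Our lower bound rests on the fact that repeatedly sorting noisy particles pushes them apart, which is familiar from rank-based diffusions [11]. The upper bounds use fourth-moment matrix potentials, in the spirit of Schatten-norm arguments for random matrix products [12]. The quadratic bounds for Metropolis weights in Lemma 11 are essentially known [13], and its eigenvalue count adapts an argument of Lyons and Oveis Gharan [14].

## 3. System Model and Problem Description

There are $n\ge5$ nodes. In round $k$ they communicate over a connected undirected graph $\mathcal G_k$, which is non-bipartite except in Proposition 8. As in [1], an edge $ij$ has weight

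$$w_{k,ij}=1/\max\{d_{k,i},d_{k,j}\},\tag{2}$$

where $d_{k,i}$ is the degree of $i$. The diagonal entries make $W_k$ stochastic.

Local models are the rows of $X_k\in\mathbb R^{n\times d}$, their mean is $\bar x_k$, and $\Pi=I-\mathbf 1\mathbf 1^T/n$. The noise matrix $\eta_k$ has independent Laplace entries with variance $v$ and fourth moment $6v^2$. The samples of round $k$ are $\xi_k$. The matrices $\partial F(X_k,\xi_k)$ and $\partial f(X_k)$ collect the stochastic and exact local gradients. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $\mathcal F_k$ be generated by the network's own random choices and by $\eta_s,\xi_s$ for $0\le s\le k$. For $k<0$ it contains only those choices. The variables $\eta_k$ and $\xi_k$ are independent of each other and of $\mathcal F_{k-1}$.

**Definition 1 (Delay).** A network has integer delay $\tau\ge1$ if $\mathcal G_k$ is $\mathcal F_{k-\tau}$-measurable for every $k$.

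**Definition 2 (Spectral sums).** For a symmetric stochastic matrix $A$ with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$, put

$$\Gamma(A)=\sum_{j\ge2}\frac1{1-\lambda_j^2},\qquad N_t(A)=\sum_{j\ge2}\lambda_j^{2t},\qquad N_0(A)=n-1.$$

Thus $\Gamma(A)$ is the Kemeny constant of $A^2$.

The convergence guarantees use the following assumptions.

1. Each $f_i$ is $L$-smooth, and $F_0=f(0)-\inf f$ is finite.
2. The stochastic gradients are unbiased, independent across nodes, and have variance at most $\sigma^2$.
3. For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

## 4. Algorithm

Starting from $X_0=0$, the nodes send the rows of $\tilde X_k=X_k+\eta_k$ and update

$$X_{k+1}=A_kX_k+J_k\eta_k-\gamma\,\partial F(X_k,\xi_k).\tag{3}$$

We consider two cases.

(i) *Plain update:* $A_k=J_k=W_k$. This is D-(DP)²SGD, for which [1] takes $v=8G^2d\gamma^2/\varepsilon^2$, where $G$ bounds the gradients.

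(ii) *Cancelling update:* $A_k=(I+W_k)/2$ and $J_k=A_k-I$. Node $i$ adds $\frac12\sum_jw_{k,ij}(\tilde x_{k,j}-\tilde x_{k,i})$ to its own unmasked model, so the noise terms sum to zero.

We treat $v$ as given and study accuracy only. The two updates need not give the same privacy at the same $v$.

**Definition 3 (Disagreement).** The response of (3) to the privacy noise is $Z_0=0$, $Z_{k+1}=A_kZ_k+\Pi J_k\eta_k$. The disagreement is

$$\mathrm{Dis}_K=\frac1{nK}\sum_{k=0}^{K-1}\mathbb E\|Z_k\|_F^2 .$$

When the gradients vanish, $Z_k=\Pi X_k$.

For even $m$ with $2\le m<n/2$, let $H_m$ be the graph on $\mathbb Z_n$ joining $i$ to $i\pm1$ and $i\pm m$. It is connected and 4-regular, and it has a cycle of odd length $m+1$. Let $u_i=\cos(2\pi i/n)$, and let $z_k$ be the first column of $Z_k$.

> **Algorithm 1: The sorting network** (for $n\ge400\sqrt\tau$).
>
> Put $h=2\lceil\sqrt\tau\rceil$ and $T=2\tau$. Place the nodes on $\mathbb Z_n$ arbitrarily. For $b=0,1,\dots$:
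>
> 1. Use $H_h$ in round $bT$ and $H_2$ in the next $T-1$ rounds.
> 2. Compute the forecast $\hat z=\mathbb E[z_{(b+1)T}\mid\mathcal F_{bT+\tau}]$.
> 3. For the next block, place each node $j$ at position $p(j)$, where the bijection $p$ maximizes $\sum_ju_{p(j)}\hat z_j$.

This network has delay $\tau$, and it places nodes with similar forecasts near each other. If the losses are known and the gradients exact, earlier messages determine $X_k$, so $\tilde X_k$ reveals $\eta_k$. The network then needs only the messages.

## 5. Main Results

Let $\Gamma$ and $N_t$ be the maxima of $\Gamma(A)$ and $N_t(A)$ over the matrices $A_k$ that the network may use.

**Theorem 4.** *For every network with delay $\tau$ and every $K$,*

$$\mathrm{Dis}_K\le\frac{vd}{n}(\Gamma-n+1)+\frac{v\Gamma}{n}(N_\tau+2)\qquad\text{(plain)},\tag{4}$$

$$\mathrm{Dis}_K\le2vd+\frac{12v\Gamma}{n\tau}N_{\lfloor\tau/2\rfloor}\qquad\text{(cancelling)}.\tag{5}$$

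The first term of (4) is exactly the steady-state disagreement of the worst static graph available [3].

Let $\mathrm{Dis}^*$ be the supremum of $\limsup_K\mathrm{Dis}_K$ over networks with delay $\tau$ and degrees at most $\Delta$, where $\Delta\ge4$. Put $\kappa=\min\{\sqrt\tau,\,1+\Delta/\sqrt\tau\}$.

**Theorem 5 (Delay laws).** *For all $n\ge5$ and $d,\tau\ge1$,*

$$cv\Big(nd+\frac{n^2}{\tau^{1/2}}\Big)\le\mathrm{Dis}^*\le Cv\Big(nd+\frac{\kappa n^2}{\tau^{1/2}}\Big)\qquad\text{(plain)},$$

$$cv\Big(d+\frac{n^2}{\tau^{3/2}}\Big)\le\mathrm{Dis}^*\le Cv\Big(d+\frac{\kappa n^2}{\tau^{3/2}}\Big)\qquad\text{(cancelling)}.$$

*The upper bounds hold for every $\mathrm{Dis}_K$. The two sides match when $\Delta=O(\sqrt\tau)$, and for unrestricted degrees when $\tau=O(1)$.*

Set $(\alpha,\chi)=(1/2,1)$ for the plain update and $(\alpha,\chi)=(3/2,0)$ for the cancelling update. The delay term is then $\omega^2$, where $\omega=\sqrt v\,n\tau^{-\alpha/2}$. Write $Q_K=\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2$.

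**Theorem 6.** *(a) Under Assumptions 1–3, if $\gamma\le1/(24Ln^2)$, then*

$$Q_K\le\frac{2F_0}{\gamma K}+\frac{L(\gamma^2\sigma^2+\chi vd)}{\gamma n}+12L^2\big(\mathrm{Dis}_K+12\gamma^2n^2\sigma^2+144\gamma^2n^4\zeta^2\big).\tag{6}$$

*(b) Suppose $n\ge400\sqrt\tau$, $\tau^\alpha\le n^2$, $\gamma Ln^2\le c$ and $L\omega\le cG$. There is a convex $L$-smooth loss with gradients bounded by $G$ such that, when all nodes use its exact gradient, Algorithm 1 forces*

$$\liminf_KQ_K\ge cL^2\omega^2.$$

So the delay term appears in the error of the averaged model, even with identical data and no sampling noise.

**Corollary 7.** *For D-(DP)²SGD with $v=8G^2d\gamma^2/\varepsilon^2$ and $F_0>0$, put $\Sigma^2=\sigma^2+8G^2d^2/\varepsilon^2$ and $\gamma=\sqrt{F_0n/(L\Sigma^2K)}$. Under Assumptions 1–3, $Q_K\le4\Sigma\sqrt{LF_0/(Kn)}$ once*

$$K\ge\frac{CLF_0n^5}{\Sigma^2}\Big(1+\frac{\kappa n}{d\sqrt\tau}+\frac{n\sigma^2+n^3\zeta^2}{\Sigma^2}\Big)^2.\tag{7}$$

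For large $d$ the bracket is bounded. The spectral-gap bound on $\mathrm{Dis}_K$ would then give $n^7$ in place of $n^5$.

The last result explains why bipartite graphs were excluded.

**Proposition 8.** *For the plain update, a static regular bipartite graph gives $\mathrm{Dis}_K\to\infty$. If all other connected graphs are allowed, the worst-case disagreement is $\Theta(vn^2d)$ for $n\equiv2\pmod4$, $d\ge n$ and every delay.*

## 6. Result Analysis

### 6.1. Upper Bound Analysis

We follow the network's forecast of the Gram matrix of the local models. Consider a process $Y_k=\sum_{s=0}^kB(k,s)\eta_s$ with bounded, $\mathcal F_{k-1-\tau}$-measurable coefficients. Set $B(k,s)=0$ for $s<0$, and define

$$S_k^t=\mathbb E[Y_kY_k^T\mid\mathcal F_{k-t}].$$

**Lemma 9.** *For $0\le t\le\tau$ and $B=B(k,k-t)$,*

$$\mathbb E\|S_k^t-S_k^{t+1}\|_F^2\le2v\,\mathbb E\big[(\|B\|_F^2+2\|B\|^2)\|Y_k\|_F^2\big].$$

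*Proof.* The left side vanishes if $k<t$. Otherwise condition on $\mathcal F_{k-t-1}$, which fixes all the coefficients and $M=\sum_{s<k-t}B(k,s)\eta_s$. With $\eta=\eta_{k-t}$,

$$S_k^t-S_k^{t+1}=(B\eta M^T+M\eta^TB^T)+B(\eta\eta^T-vdI)B^T.$$

The two summands are uncorrelated because $\eta$ is symmetric in law. Put $\beta=\|B\|_F^2$. The first has second moment

$$2v\beta\|M\|_F^2+2v\|M^TB\|_F^2\le2v(\beta+\|B\|^2)\|M\|_F^2.$$

The second is a sum over $d$ independent columns. With $P=B^TB$, its second moment is

$$v^2d\Big(\beta^2+\|P\|_F^2+3\sum_iP_{ii}^2\Big)\le v^2d\beta(\beta+4\|B\|^2).$$

The total is at most $2v(\beta+2\|B\|^2)(\|M\|_F^2+vd\beta)$. The last factor is at most $\mathbb E[\|Y_k\|_F^2\mid\mathcal F_{k-t-1}]$. ∎

**Lemma 10.** *Let $A$ be as in Definition 2, let $S$ be symmetric with $S\mathbf 1=0$, and let $p>0$. Then*

$$\|ASA+p\Pi\|_F^2\le\|S\|_F^2-2p\operatorname{tr}S+2p^2\Gamma(A),\tag{8}$$

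$$\|ASA\|_F^2\le\|S\|_F^2-(\operatorname{tr}S)^2/\Gamma(A).\tag{9}$$

*Proof.* Work on $\mathbf 1^\perp$. Put $R=p(I-A^2)^{-1}$ and $D=S-R$, so that $ARA=R-pI$. The left side of (8) is

$$\|R+ADA\|_F^2\le\|R\|_F^2+2\operatorname{tr}((R-pI)D)+\|D\|_F^2=\|S\|_F^2-2p\operatorname{tr}D,$$

and $\operatorname{tr}R=p\Gamma(A)$. For (9), an eigenbasis of $A$ gives $\|S\|_F^2-\|ASA\|_F^2\ge\sum_j(1-\lambda_j^2)S_{jj}^2$. Now apply Cauchy–Schwarz. ∎

Hölder's inequality for Schatten norms, with exponent $2t$ on each factor, gives

$$\|A_{k-1}\cdots A_{k-t}\Pi\|_F^2\le N_t.\tag{10}$$

*Proof of Theorem 4, plain update.* Take $Y_k=Z_k+\Pi\eta_k$. Then $Y_{k+1}=A_kY_k+\Pi\eta_{k+1}$ and $B(k,s)=A_{k-1}\cdots A_s\Pi$. Since $A_k$ is $\mathcal F_{k-\tau}$-measurable,

$$S_0^{\tau+1}=vd\Pi,\qquad S_{k+1}^{\tau+1}=A_kS_k^\tau A_k+vd\Pi.$$

Put $q=v(N_\tau+2)$, $p=vd+q$ and $U_k=\mathbb E\|S_k^{\tau+1}+q\Pi\|_F^2$. Orthogonality of martingale increments, Lemma 9 and (10) give

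$$\mathbb E\|S_k^\tau\|_F^2\le\mathbb E\|S_k^{\tau+1}\|_F^2+2q\,\mathbb E\operatorname{tr}S_k^{\tau+1}\le U_k.$$

By (8),

$$U_{k+1}\le U_k-2p\,\mathbb E\|Y_k\|_F^2+2p^2\Gamma.$$

Also $U_K\ge p^2(n-1)=U_0$. Summing gives $\sum_{k<K}\mathbb E\|Y_k\|_F^2\le Kp\Gamma$. Since $\mathbb E\|Y_k\|_F^2=\mathbb E\|Z_k\|_F^2+vd(n-1)$, we obtain (4). ∎

*Proof of Theorem 4, cancelling update.* Take $Y_k=Z_k$. Then $B(k,s)=A_{k-1}\cdots A_{s+1}\Pi J_s$ for $s<k$, and $B(k,k)=0$. Since $0\preceq A_s\preceq I$, we have $J_s^2\preceq I-A_s^2$. Hence

$$\|B(k,s)\|_F^2\le\|A_{k-1}\cdots A_{s+1}\Pi\|_F^2-\|A_{k-1}\cdots A_s\Pi\|_F^2.$$

The extra factor $1/\tau$ comes from telescoping this over the lags $\mathcal T=\{\lfloor\tau/2\rfloor+1,\dots,\tau\}$. By (10), almost surely,

$$\sum_{t\in\mathcal T}\|B(k,k-t)\|_F^2\le N_{\lfloor\tau/2\rfloor}.\tag{11}$$

Let $\Psi(S)=\|(S-vd\Pi)_+\|_F^2$, the squared distance from $S$ to $\{S':S'\preceq vd\Pi\}$. Fix $t\in\mathcal T$, and compare $S_k^t$ with the point of this set nearest to $S_k^{t+1}$. That point is $\mathcal F_{k-t-1}$-measurable, so orthogonality and Lemma 9 give

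$$\mathbb E\Psi(S_k^t)\le\mathbb E\Psi(S_k^{t+1})+6v\,\mathbb E\big[\|B(k,k-t)\|_F^2\|Z_k\|_F^2\big].\tag{12}$$

Next, $S_{k+1}^{t+1}=A_kS_k^tA_k+vdJ_k^2$. With $P=(S_k^t-vd\Pi)_+$,

$$S_{k+1}^{t+1}-A_kPA_k\preceq vd(A_k^2+J_k^2)\Pi\preceq vd\Pi.$$

Therefore (9) yields

$$\Psi(S_{k+1}^{t+1})\le\|A_kPA_k\|_F^2\le\Psi(S_k^t)-(\operatorname{tr}P)^2/\Gamma.\tag{13}$$

Note that $\mathbb E\operatorname{tr}P\ge(\mathbb E\|Z_k\|_F^2-vdn)_+$ and $\Psi(S_0^{t+1})=0$. Sum (12) and (13) over $k<K$ and $t\in\mathcal T$. With $e=n\,\mathrm{Dis}_K$, inequality (11) and Jensen's inequality give

$$\frac{\tau}{2\Gamma}(e-vdn)_+^2\le6vN_{\lfloor\tau/2\rfloor}\,e.$$

Since $(e-vdn)_+^2\ge e^2-2vdne$, this proves (5). ∎

### 6.2. Weight Analysis

**Lemma 11.** *Let $W$ be given by (2) on a connected non-bipartite graph with degrees at most $\Delta$. For $A=W$ or $A=(I+W)/2$, and $t\ge1$,*

$$\|A\Pi\|\le1-\frac1{12n^2},\qquad\Gamma(A)\le12n^2,\qquad N_t(A)\le C\Big(1+\frac n{\sqrt t}+\frac{n\Delta}t\Big).$$

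*Proof.* Let $\lambda_j$ be the eigenvalues of $W$. With sums over edges $ij$,

$$x^T(I-W)x=\sum w_{ij}(x_i-x_j)^2,\qquad x^T(I+W)x=\sum w_{ij}(x_i+x_j)^2+2\sum_iw_{ii}x_i^2.\tag{14}$$

A vertex has at most three neighbors on a shortest path. The degrees along the path therefore sum to at most $3n$, and its resistance $\sum1/w_{ij}$ is at most $6n$.

Let $\mathcal L$ be the weighted Laplacian of a breadth-first tree with root $r$. Then

$$\operatorname{tr}\mathcal L^+\le\sum_i(e_i-e_r)^T\mathcal L^+(e_i-e_r)\le6n^2.$$

By (14), $I-W\succeq\mathcal L$ and $I+W\succeq D\mathcal LD$, where the diagonal sign matrix $D$ records the parity of depth. Thus every connected graph satisfies

$$\sum_{j\ge2}\frac1{1-\lambda_j}\le6n^2,\qquad\sum_{j\le n-1}\frac1{1+\lambda_j}\le6n^2.\tag{15}$$

To bound $\lambda_n$, take a unit vector $x$ and a vertex $r$ with $x_r^2\ge1/n$. Some edge has both ends at the same distance from $r$. With two shortest paths it forms an odd closed walk, which has resistance at most $12n$ and uses each edge at most twice. The alternating sum of $x_i+x_j$ along this walk is $2x_r$. Cauchy–Schwarz gives $4/n\le24n\,x^T(I+W)x$, so $1+\lambda_n\ge1/(6n^2)$. Together with (15), this proves the first two claims.

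For the third, let $P$ be the spectral projector of $I-W$, or of $I+W$, on $[0,\delta]$. Fix $i$ with $m=P_{ii}>0$ and put $g=Pe_i$. Then $g_i=\|g\|^2=m$, and (14) gives

$$\sum w_{ab}(|g_a|-|g_b|)^2\le\delta m.$$

The set $S=\{a:|g_a|>m/2\}$ has at most $4/m$ elements. If it contains every vertex, then $m\le4/n$.

Otherwise take a shortest path from $i$ to the complement of $S$. All but its last two vertices have all their neighbors in $S$, so its resistance is at most $6|S|+2\Delta$. Hence $m^2/4\le(24/m+2\Delta)\delta m$, which gives $m\le10\sqrt\delta+8\Delta\delta$.

Summing over $i$ shows that the number $\nu(\delta)$ of eigenvalues of $A$ with modulus at least $1-\delta$ is at most $C(1+n\sqrt\delta+n\Delta\delta)$. Finally, $N_t(A)\le\int_0^\infty2te^{-2t\delta}\nu(\delta)\,d\delta$. ∎

*Proof of Proposition 8.* A regular bipartite graph has $\lambda_n=-1$, so $\mathbb E\|Z_k\|_F^2\ge vdk$.

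An irregular connected graph has an edge $ij$ with $d_i<d_j$, so $w_{ii}\ge1/d_i-1/d_j\ge n^{-2}$. Take a unit vector $x$ with $x_r^2\ge1/n$. Write $x_r$ as a signed sum of $x_i$ and the terms $x_a+x_b$ along a shortest path from $r$ to $i$. Cauchy–Schwarz and (14) give

$$1/n\le(6n+n^2/2)\,x^T(I+W)x.$$

By (15) and Lemma 11, all allowed graphs have $\Gamma(W)\le Cn^3$. The proof of (4) needs only Definition 2, so it gives the upper bound for $d\ge n$.

For the lower bound, write $n=4m+2$. Delete an edge $ab$ from $K_{m,m}$ and an edge $a'b'$ from $K_{m+1,m+1}$, and add $ab'$ and $a'b$. The resulting graph is connected and bipartite. Its only nonzero diagonal weights are $w_{aa}=w_{bb}=1/(m(m+1))$.

Using the sign vector of the bipartition in (14) gives $1+\lambda_n\le4/(nm(m+1))$. This mode alone contributes $\frac{vd}n\frac{\lambda_n^2}{1-\lambda_n^2}\ge cvn^2d$ in steady state. ∎

### 6.3. Lower Bound Analysis

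**Lemma 12.** *For $y\in\mathbb R^{\mathbb Z_n}$ and $1\le h<n/2$,*

$$\max_p\sum_iu_{p(i)}y_i\ge\cos^2\!\Big(\frac{\pi h}n\Big)\langle u,y\rangle+\frac14\sum_i|u_i-u_{i+h}|\,|y_i-y_{i+h}|.$$

*Moreover, $\sum_i|u_i-u_{i+h}|\ge2h$.*

*Proof.* Put $q_i=(u_i-u_{i+h})(y_i-y_{i+h})$. The matrix

$$P=I-\frac12\sum_{i:\,q_i<0}(e_i-e_{i+h})(e_i-e_{i+h})^T$$

is doubly stochastic. By Birkhoff's theorem, the maximum is at least

$$\langle u,Py\rangle=\langle u,y\rangle+\tfrac14\sum_i(|q_i|-q_i).$$

Summation by parts gives $\sum_iq_i=4\sin^2(\pi h/n)\langle u,y\rangle$, which proves the first claim. For the second,

$$\sum_i|u_i-u_{i+h}|=2\sin\frac{\pi h}n\sum_i\Big|\sin\frac{(2i+h)\pi}n\Big|\ge2\cdot\frac{2h}n\cdot\frac n2.\qquad∎$$

**Lemma 13.** *Under Algorithm 1, both updates satisfy $\liminf_k\frac1n\mathbb E\|z_k\|_1\ge c_1\omega$ for an absolute constant $c_1>0$.*

*Proof.* We have $4\tau\le h^2\le16\tau$ and $n\ge100h$. Within block $b$, index the nodes by their positions in that block, and put $a_b=\mathbb E\langle u,z_{bT}\rangle$. Thus $a_0=0$.

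Let $A,J$ be the update matrices of $H_2$, and $A',J'$ those of $H_h$. All four are circulant. At frequency $\theta\in\frac{2\pi}n\mathbb Z$, the weight matrix of $H_m$ has eigenvalue $(\cos\theta+\cos m\theta)/2$. So for both updates, the eigenvalues of $A$ and $A'$ satisfy

$$\lambda(\theta)\ge1-\tfrac54\theta^2,\qquad\lambda'(\theta)\ge1-\tfrac5{16}h^2\theta^2.\tag{16}$$

In particular, $A^{T-1}A'u=\Lambda u$ with $\Lambda\ge1-38h^2/n^2$.

Writing $\eta_k$ for its first column, the forecast is $\hat z=A^{T-1}A'z_{bT}+\Pi g$, where

$$g=A^{2\tau-1}J'\eta_{bT}+\sum_{j=1}^\tau A^{2\tau-1-j}J\eta_{bT+j}.\tag{17}$$

The positions are $\mathcal F_{bT-1}$-measurable. Hence $g$ is symmetric in law and independent of $\mathcal F_{bT-1}$.

We next bound $V=\operatorname{Var}(g_i-g_{i+h})$, which does not depend on $i$. A term $M\eta$ of (17), where $M$ has eigenvalues $\hat M(\theta)$, contributes

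$$\frac{4v}n\sum_\theta\sin^2(h\theta/2)\,\hat M(\theta)^2.$$

At least $n/(50h)$ frequencies lie in $[1/(4h),1/(2h)]$. At each of them $\sin^2(h\theta/2)\ge c$, and $\lambda(\theta)^{4\tau}\ge1/2$ by (16).

- For the plain update, each of the $\tau$ terms in the sum contributes at least $cv/h$. Thus $V\ge cvh$.
- For the cancelling update, the eigenvalue of $J'$ at these frequencies has modulus at least $(1-\cos h\theta)/4\ge c$. The first term of (17) therefore gives $V\ge cv/h$.

In both cases $V\ge cvh^{2-2\alpha}$.

A linear combination of independent Laplace variables with variance $V$ has fourth moment at most $6V^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{V/6}$. An independent shift cannot lower the mean absolute value of a symmetric variable, so $\mathbb E|\hat z_i-\hat z_{i+h}|\ge\sqrt{V/6}$.

The new positions are $\mathcal F_{bT+\tau}$-measurable, so $a_{b+1}=\mathbb E\max_p\sum_iu_{p(i)}\hat z_i$. Lemma 12 gives, inductively, $a_b\ge0$ and

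$$a_{b+1}\ge\Big(1-\frac{48h^2}{n^2}\Big)a_b+\frac h2\sqrt{V/6}.$$

Hence $\liminf_ba_b\ge cn^2\sqrt V/h\ge cn\omega$. For every round $k$ of block $b$,

$$\mathbb E\|z_k\|_1\ge\mathbb E\langle u,z_k\rangle\ge\Lambda a_b\ge a_b/2.\qquad∎$$

*Proof of Theorem 5.* By Lemma 11 and the bound $N_t\le n$, both $N_\tau$ and $N_{\lfloor\tau/2\rfloor}$ are at most $C(1+\kappa n/\sqrt\tau)$. Substitute this and $\Gamma\le12n^2$ into Theorem 4. In the cancelling case, also use $n/\tau\le1+n^2\tau^{-3/2}$. This proves the upper bounds.

For the terms involving $d$, use the static graph $H_2$. For the plain update and $n\ge10$, (16) shows that the mode $u$ contributes at least $vnd/400$. For $5\le n<10$, it suffices that $\mathbb E\|Z_k\|_F^2\ge vd\|W\Pi\|_F^2=vd(n/4-1)$ for $k\ge1$. For the cancelling update, $\mathbb E\|Z_k\|_F^2\ge vd\|J\|_F^2\ge vdn/4$ for $k\ge1$.

If $n<400\sqrt\tau$, these terms dominate $\omega^2$ up to a constant. Otherwise Lemma 13 and Cauchy–Schwarz give $\mathrm{Dis}^*\ge c_1^2\omega^2$. The larger of the two lower bounds is at least half their sum. ∎

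### 6.4. Convergence Rate Analysis

For a sequence $(U_k)$, write $|U|_K=\big(\frac1{nK}\sum_{k<K}\mathbb E\|U_k\|_F^2\big)^{1/2}$.

*Proof of Theorem 6(a).* Put $g_k=\frac1n\sum_i\nabla f_i(x_{k,i})$. Given $\mathcal F_{k-1}$, the increment of $\bar x_k$ has mean $-\gamma g_k$ and variance at most $(\gamma^2\sigma^2+\chi vd)/n$. Also $\|g_k-\nabla f(\bar x_k)\|^2\le L^2\|\Pi X_k\|_F^2/n$. Smoothness and $\gamma L\le1$ give

$$\mathbb Ef(\bar x_{k+1})\le\mathbb Ef(\bar x_k)-\frac\gamma2\mathbb E\|\nabla f(\bar x_k)\|^2+\frac{\gamma L^2}{2n}\mathbb E\|\Pi X_k\|_F^2+\frac{L(\gamma^2\sigma^2+\chi vd)}{2n}.\tag{18}$$

Write $\Pi X_k=Z_k+Y_k+R_k$, where $Y_0=R_0=0$ and

$$Y_{k+1}=A_kY_k-\gamma\Pi(\partial F(X_k,\xi_k)-\partial f(X_k)),\qquad R_{k+1}=A_kR_k-\gamma\Pi\partial f(X_k).$$

Lemma 11 and orthogonality give $|Y|_K^2\le12n^2\gamma^2\sigma^2$. Since $\|\Pi\partial f(X)\|_F\le\sqrt n\zeta+L\|\Pi X\|_F$, Lemma 11 and Minkowski's inequality give

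$$|R|_K\le12n^2\gamma\,(\zeta+L|\Pi X|_K).\tag{19}$$

Because $12n^2\gamma L\le1/2$,

$$|\Pi X|_K\le2\big(|Z|_K+\sqrt{12}\,n\gamma\sigma+12n^2\gamma\zeta\big).\tag{20}$$

Summing (18) and inserting (20) proves (6). ∎

*Proof of Theorem 6(b).* Define

$$\psi(t)=\begin{cases}\min\{Lt,G\},&t\ge0,\\ \max\{Lt/2,-G\},&t<0,\end{cases}\qquad f(x)=\int_0^{x^{(1)}}\psi(t)\,dt.$$

Only first coordinates matter, so let $x_k\in\mathbb R^n$ collect them. Put $y_k=\Pi x_k=z_k+r_k$ and $g_k=\frac1n\sum_i\psi(x_{k,i})$.

Theorem 5 with $d=1$ and $\Delta=4$, together with the hypotheses on $\tau$, gives $|z|_K\le C_1\omega$. By (19) and (20) with $\sigma=\zeta=0$,

$$|y|_K\le2C_1\omega,\qquad|r|_K\le24C_1\gamma Ln^2\omega\le c_1\omega/2,$$

provided $c$ is small enough. Lemma 13 then yields

$$\frac1{nK}\sum_{k<K}\mathbb E\|y_k\|_1\ge c_1\omega/2-o(1).$$

For all real $a$ and $t$,

$$\psi(t)\ge\frac{3L}4t+\frac L4|t|-\frac{L^2t^2}{4G},\qquad\psi(a+t)\ge\psi(t)-2|\psi(a)|.$$

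The first inequality follows by considering each sign of $t$. The second is immediate when $|\psi(a)|=G$. Otherwise it follows from $L|a|\le2|\psi(a)|$ and the Lipschitz bound. Apply both with $a=\bar x_k$ and $t=y_{k,i}$, and use $\sum_iy_{k,i}=0$:

$$\frac1K\sum_{k<K}\mathbb Eg_k\ge\frac{c_1L\omega}8-\frac{C_1^2L^2\omega^2}G-2\sqrt{Q_K}-o(1).\tag{21}$$

To bound the left side from above, write $\bar x_K=-\gamma\sum_{k<K}g_k+m_K$. Here $m_k$ is a centered martingale with $\mathbb Em_K^2\le Kv/n$. Let $\ell\le K$ be the last index with $\bar x_\ell\ge-2G/L$. For $\ell<k<K$ we have $\psi(\bar x_k)=-G$, so $K-\ell\le1+G^{-2}\sum_{k<K}\psi(\bar x_k)^2$. Also

$$-\bar x_K\le2G/L+\gamma G(K-\ell)+2\max_{k\le K}|m_k|.$$

Doob's inequality and $Q_K\le G^2$ give

$$\frac1K\sum_{k<K}\mathbb Eg_k=-\frac{\mathbb E\bar x_K}{\gamma K}\le\frac{Q_K}G+o(1)\le\sqrt{Q_K}+o(1).$$

If $L\omega\le c_1G/(16C_1^2)$, combining this with (21) gives $3\sqrt{Q_K}\ge c_1L\omega/16-o(1)$. ∎

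*Proof of Corollary 7.* Let $\Theta$ be the bracket in (7). That condition says $\gamma Ln^2\Theta\le C^{-1/2}$, so Theorem 6(a) applies. The first two terms of (6) sum to $3\Sigma\sqrt{LF_0/(Kn)}$. By Theorem 5, the last term is $O(L^2\gamma^2\Sigma^2n\Theta)$. For large $C$ this is at most $\gamma L\Sigma^2/n=\Sigma\sqrt{LF_0/(Kn)}$. ∎

## 7. Conclusion

A network that reacts to privatized messages after $\tau$ rounds can create disagreement of order $vn^2\tau^{-1/2}$ in D-(DP)²SGD, in addition to the static worst case. Noise cancellation changes the exponent from $1/2$ to $3/2$. One sorting rule attains both orders, and the effect reaches the averaged model.

The bounds match when degrees are $O(\sqrt\tau)$ or the delay is bounded. When the delay is long and the degrees are much larger than $\sqrt\tau$, they differ by at most the factor $\kappa$. Whether this factor can be removed remains open.
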